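# One for All Four: Size-Optimal Differentiable Bounds on the Spectral Norm of Convolution Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral norm of a convolution layer is used both to regularize and to certify deep networks. Singla and Feizi bound it, for every input size, by the smallest of four norms of reshaped filters. For an $h\times w$ filter, their bound and its later tensor-norm refinement can both be too large by a factor of $\sqrt{hw}$. In this work, we add a trainable slack matrix to one of the four bounds. The result is a valid bound for every slack. For the best slack, it never exceeds any of the four and is within a factor $\sqrt2$ of the smallest possible bound, for all filter sizes and channel counts. Padding the filter along *one* axis lowers the factor to $1+\epsilon$ with a matrix of side $O(hwc/\sqrt\epsilon)$, where $c$ is the number of channels. We prove that no bound given by a semidefinite program can have smaller size, up to an absolute constant, once $c\ge\epsilon^{-1/2}$. We also prove that fixed linear constructions, including frequency sampling at arbitrary points, need side $\Omega(hwc/\epsilon)$ if they are to work for all $c$.

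## 1 Introduction

Upper bounds on the spectral norms of layers enter generalization estimates, robustness certificates and normalization schemes. To be useful in training, such a bound should be guaranteed, easy to differentiate and independent of the image resolution.

Let $\mathbf L$ be a filter of size $c_{out}\times c_{in}\times h\times w$, and let $\mathbf J$ be its Jacobian on $n\times n$ inputs. The norm $\|\mathbf J\|_2$ can be computed from $n^2$ Fourier blocks (Sedghi et al., 2019) or by power iteration on the layer (Ryu et al., 2019), at a cost that grows with $n$. The smallest bound that holds for all $n$ is $\Lambda(\mathbf L)=\sup_n\|\mathbf J\|_2$. We call the worst-case quotient of a bound and $\Lambda$ its *ratio*.

Singla and Feizi (2021) proved that
$$\|\mathbf J\|_2\le \sqrt{hw}\,\min(\|\mathbf R\|_2,\|\mathbf S\|_2,\|\mathbf T\|_2,\|\mathbf U\|_2),\tag{1}$$
where the four matrices are reshapings of $\mathbf L$, and $\mathbf T$ is the one used by Miyato et al. (2018). Grishina et al. (2024) replaced the minimum by the complex spectral norm of the filter tensor, which is never larger. Both bounds have ratio $\sqrt{hw}$, attained by the identity layer.

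A second approach samples the frequency response on a grid and multiplies by a correction factor (Pfister and Bresler, 2019; Araujo et al., 2021; Delattre et al., 2024). With the classical secant correction, ratio $1+\epsilon$ takes $O(hw/\epsilon)$ frequencies. Gram iteration on the filter also converges (Delattre et al., 2024), but each step roughly doubles the filter along both axes.

A third approach uses semidefinite certificates, built from sums of squares (Dumitrescu, 2009) or from state-space models (Gramlich et al., 2023). For trigonometric polynomials, Bach and Rudi (2023) proved a sum-of-squares error of $O(1/s^2)$ at degree $s$, and Bach (2023) extended this to matrix coefficients. Their analysis raises the degree in every variable, so in two dimensions it again needs a matrix of side proportional to $1/\epsilon$. It also gives no guarantee at the lowest degree.

In this paper, we determine how accurate a bound of a given matrix size can be. Our starting point is the inequality
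$$\|\mathbf J\|_2\le\sqrt{hw\,\lambda_{\max}(\mathbf T^T\mathbf T+\mathbf Z)},$$
which holds for every $\mathbf Z$ in a fixed linear space. At $\mathbf Z=0$ it is one of the bounds in (1). We show that the best $\mathbf Z$ does at least as well as all four and has ratio below $\sqrt2$. One-sided padding then gives ratio $1+\epsilon$ with $O(hw/\sqrt\epsilon)$ blocks (Theorem 1). This size is optimal among semidefinite bounds (Theorem 2), and fixed linear bounds cannot reach it (Theorem 3). Table 1 gives a summary.

| Method | Ratio | Number of channel blocks |
|---|---|---|
| Singla and Feizi (2021) | $\sqrt{hw}$ | $hw$ |
| Grishina et al. (2024) | $\sqrt{hw}$ | $hw$ |
| Frequency sampling | $1+\epsilon$ | $O(hw/\epsilon)$, optimal for its class by Theorem 3 |
| Sums of squares, both axes padded | $1+\epsilon$ | $O(1/\epsilon)$ for fixed $h,w$ |
| **Ours, no padding** | $<\sqrt2$ | $hw$ |
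| **Ours, one axis padded** | $1+\epsilon$ | $O(hw/\sqrt\epsilon)$, optimal by Theorem 2 |

*Table 1: Worst-case guarantees of bounds that do not depend on the input size.*

The relaxation itself is the standard Gram-matrix one (Dumitrescu, 2009; Bach and Rudi, 2023, Section 2.1). Our contributions are its comparison with (1), its ratio, and the lower bounds. The proof of the ratio uses kernel smoothing, as in Fang and Fawzi (2021). It also factors in one variable at a time, an idea of Dritschel (2004) and Geronimo and Lai (2006). Theorem 2 rests on spectral sparsification (Batson et al., 2012; de Carli Silva et al., 2016), which Saunderson (2025) studies for general cones and their lifts.

## 2 Notation

Filters are real unless stated otherwise. We write $\mathbf L_{a,b}=\mathbf L_{:,:,a,b}$ for the *taps*, where $0\le a<h$ and $0\le b<w$. The *symbol* of $\mathbf L$ is
$$\mathbf G(x,y)=\sum_{a,b}\mathbf L_{a,b}e^{i(ax+by)},\qquad\text{and we put}\quad\mathbf H=\mathbf G^*\mathbf G.$$
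For stride 1 and circular padding, $\|\mathbf J\|_2$ is the maximum of $\|\mathbf G\|_2$ over the grid $(2\pi/n)\mathbb Z^2$ (Sedghi et al., 2019). Hence
$$\Lambda(\mathbf L)=\max_{x,y}\|\mathbf G(x,y)\|_2 .$$
We use this formula for complex filters too. A zero-padded Jacobian is a submatrix of a larger circular one, so $\Lambda$ bounds its norm as well.

In (1), $\mathbf R$ has $\mathbf L_{a,b}$ as its $(a,b)$ block, and $\mathbf S$ has it as its $(b,a)$ block. The matrix $\mathbf T$ places all taps in one block row, and $\mathbf U$ places them in one block column.

For $m\ge w$, let $\mathcal I_m=\{0,\dots,h-1\}\times\{0,\dots,m-1\}$. Let $\mathbf T_m=[\mathbf L_\alpha]_{\alpha\in\mathcal I_m}$ be the block row of the filter after padding it with zeros to width $m$. Thus $\mathbf T_w=\mathbf T$. The space $\mathcal Z_m$ of *slacks* consists of the real symmetric matrices $\mathbf Z=[\mathbf Z_{\alpha,\alpha'}]_{\alpha,\alpha'\in\mathcal I_m}$, with blocks of size $c_{in}\times c_{in}$, such that
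$$\sum_{\alpha'-\alpha=\delta}\mathbf Z_{\alpha,\alpha'}=0\qquad\text{for every }\delta\in\mathbb Z^2 .$$

## 3 Main Results

Define
$$B_m(\mathbf L,\mathbf Z)=\sqrt{hm\,\lambda_{\max}(\mathbf T_m^T\mathbf T_m+\mathbf Z)},\qquad B_m(\mathbf L)=\min_{\mathbf Z\in\mathcal Z_m}B_m(\mathbf L,\mathbf Z).$$
Slacks have trace zero, so the eigenvalue is nonnegative and the minimum is attained.

**Theorem 1.** *Let $\mathbf L$ be a filter of size $c_{out}\times c_{in}\times h\times w$, and let $m\ge w$.*

*(a) For every input size and every $\mathbf Z\in\mathcal Z_m$, we have $\|\mathbf J\|_2\le\Lambda(\mathbf L)\le B_m(\mathbf L,\mathbf Z)$.*

*(b) $B_m(\mathbf L)\le B_w(\mathbf L)\le\sqrt{hw}\,\min(\|\mathbf R\|_2,\|\mathbf S\|_2,\|\mathbf T\|_2,\|\mathbf U\|_2)$.*

*(c) We have*
$$B_m(\mathbf L)\le\frac{\Lambda(\mathbf L)}{\sqrt{1-\gamma_m}},\qquad \gamma_m=\min\left(\frac{w-1}{2m},\ (w-1)^2\sin^2\frac{\pi}{2m+2}\right).$$

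The proof is in Appendix B. The unpadded bound $B_w$ is unchanged if the two spatial axes are exchanged. With $k=\min(h,w)$, part (c) therefore gives
$$\Lambda(\mathbf L)\le B_w(\mathbf L)\le\sqrt{\frac{2k}{k+1}}\;\Lambda(\mathbf L).\tag{2}$$
The factor is always below $\sqrt2$. It equals 1 for every one-dimensional filter, whereas Singla and Feizi establish exactness for $h=w=1$.

For $0<\epsilon\le1$, take $m=\lceil2w/\sqrt\epsilon\,\rceil$. Then $\gamma_m\le\pi^2w^2/(4m^2)\le3\epsilon/4$. Since $(1-3\epsilon/4)^{-1/2}\le1+\epsilon$ on $[0,1]$ by convexity, the ratio is at most $1+\epsilon$.

### 3.1 Tightness analysis

A set $\mathcal K$ has a *semidefinite description of size $s$* if
$$\mathcal K=\{\mathbf L:\ \mathbf X(\mathbf L,\mathbf u)\succeq0\text{ for some }\mathbf u\},$$
where $\mathbf X$ is an affine map into real symmetric $s\times s$ matrices. The number of auxiliary variables $\mathbf u$ is unrestricted, and several constraints count with their total size. A bound $B$ has *size $s$* if $\{B\le1\}$ has such a description.

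By Schur complements, $B_m(\mathbf L)\le1$ if and only if some $\mathbf Z\in\mathcal Z_m$ satisfies
$$\begin{bmatrix}\mathbf I&\mathbf T_m\\ \mathbf T_m^T&\frac1{hm}\mathbf I-\mathbf Z\end{bmatrix}\succeq0 .$$
So for $c_{in}=c_{out}=c$, Theorem 1 reaches ratio $1+\epsilon$ with size $(1+hm)c\le4hwc/\sqrt\epsilon$. The next theorem gives a matching lower bound.

**Theorem 2.** *There is an absolute constant $\kappa>0$ with the following property. Let $h,w\ge2$, $c\ge4$ and $0<\epsilon\le1$. If a bound $B$ of size $s$ satisfies $\Lambda\le B\le(1+\epsilon)\Lambda$ on all filters of size $c\times c\times h\times w$, then*
$$s\ge\kappa\,hw\,c\,\min(c,\epsilon^{-1/2}).$$

The proof is in Appendix C. For $c\ge\max(4,\epsilon^{-1/2})$, the optimal size is thus $\Theta(hwc/\sqrt\epsilon)$, uniformly in all four parameters. Applying Theorem 2 to $B_m$ with large $c$ shows that its ratio over all channel counts is at least $1+(\kappa w/2m)^2$. The rate in Theorem 1(c) is therefore sharp for $h,w\ge2$.

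The slack is essential for this rate. Call a bound *fixed linear* if it has the form
$$B(\mathbf L)=\Big\|\sum_{a,b}\mathbf M_{a,b}\otimes\mathbf L_{a,b}\Big\|_2$$
for given complex $N_1\times N_2$ matrices $\mathbf M_{a,b}$. Each of the four bounds in (1) has this form. So does any multiple of the maximum of $\|\mathbf G\|_2$ over $N$ frequencies, with $N_1=N_2=N$. So does any multiple of the norm of the layer on a small fixed input.

**Theorem 3.** *Let $h,w\ge2$ and $0<\epsilon\le1/8$. If a fixed linear bound satisfies $\Lambda\le B\le(1+\epsilon)\Lambda$ for all channel counts, then*
$$\min(N_1,N_2)\ge\frac{hw}{64\,\epsilon}.$$

The proof is in Appendix D. Taking the minimum of finitely many valid bounds of this kind, as in (1), does not help in the worst case. Indeed, choose for each bound a filter with $\Lambda=1$ on which it exceeds $1+\epsilon$. The direct sum of these filters has $\Lambda=1$, and all the bounds exceed $1+\epsilon$ on it.

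### 3.2 Gradient computation

The function $B_m(\mathbf L,\mathbf Z)^2$ is a maximum of convex quadratics, so it is jointly convex. Suppose the top eigenvalue is positive and simple, with unit eigenvector $\mathbf v$. Then
$$\nabla_{\mathbf T_m}B_m=\frac{hm}{B_m}\,\mathbf T_m\mathbf v\mathbf v^T,\qquad \nabla_{\mathbf Z}B_m=\frac{hm}{2B_m}\,\Pi(\mathbf v\mathbf v^T).$$
Here $\Pi$ is the orthogonal projection onto $\mathcal Z_m$. It subtracts from each block the mean of the blocks with the same offset $\alpha'-\alpha$. The slack can be updated together with the weights, and the bound is valid at every step by Theorem 1(a).

A dense slack has $(hm\,c_{in})^2$ entries. A factored variant needs only $O(hm\,c_{in}^2)$ parameters. Let $x_k=2\pi k/(3h)$ for $0\le k<3h$, and $y_j=2\pi j/m$ for $0\le j<m$. The parameters are a number $t\ge0$ and polynomials $\mathbf K_j(x)=\sum_{a<h}\mathbf K_{j,a}e^{iax}$ with complex $c_{in}\times c_{in}$ coefficients. Put
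$$\mathbf E_j(x)=\mathbf H(x,y_j)+\mathbf K_j(x)^*\mathbf K_j(x)-t\mathbf I .$$

**Proposition 1.** *For $m\ge w$ and all values of the parameters,*
$$\Lambda(\mathbf L)\le\sec\frac{\pi(w-1)}{2m}\cdot\Big(t+2\max_{j,k}\|\mathbf E_j(x_k)\|_2\Big)^{1/2}.$$
*For suitable parameters, obtained from $m$ one-dimensional spectral factorizations, the right side equals $\sec\frac{\pi(w-1)}{2m}\cdot\Lambda(\mathbf L)$.*

The proof is in Appendix E. By transposing the taps we may assume $c_{in}\le c_{out}$. Using the FFT, one power step on all the blocks then costs $O(hm\log(2hm)\,c_{in}c_{out})$. For $m=2w$, this is the cost of a power step for (1) up to the logarithm, and the ratio is below $\sqrt2$. We claim the comparison in Theorem 1(b) only for the dense form.

## 4 Comparison with existing methods

Table 2 evaluates Theorem 1(c) for common filter sizes. Its entries are proved worst-case guarantees, and we report no experiments.

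| Filter | Singla–Feizi | Grishina et al. | Ours, $m=w$ | Ours, $m=2w$ | Ours, $m=8w$ |
|---|---|---|---|---|---|
| $3\times3$ | 3 | 3 | 1.225 | 1.096 | 1.008 |
| $5\times5$ | 5 | 5 | 1.291 | 1.119 | 1.012 |
| $7\times7$ | 7 | 7 | 1.323 | 1.129 | 1.014 |

*Table 2: Ratios, rounded up, valid for any number of channels.*

For every orthogonal layer ($\mathbf H\equiv\mathbf I$), Lemma 1 below gives $B_w=1$ exactly. We do not claim that $B_m$ lies below the tensor-norm bound for every filter. It exceeds that bound by at most the factor $(1-\gamma_m)^{-1/2}$, and it can be smaller by a factor of $\sqrt{hw}$.

## 5 Conclusion

One eigenvalue with a trainable slack is at least as tight as all four bounds of Singla and Feizi, and it reduces their worst-case loss from $\sqrt{hw}$ to less than $\sqrt2$. Padding one axis gives ratio $1+\epsilon$ at the smallest size available to semidefinite bounds, up to a constant. That size is a factor of order $\epsilon^{-1/2}$ below what fixed linear bounds require. The accuracy guarantees refer to the optimized slack, and the lower bounds concern matrix size rather than running time. The optimal size for $c$ much smaller than $\epsilon^{-1/2}$ is not determined here.

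# Appendix

## A Notation and known results

We use four known results.

**Fact 1** (matrix Fejér–Riesz theorem; Rosenblum, 1968). If $\mathbf P(x)=\sum_{|a|\le d}\mathbf P_ae^{iax}\succeq0$ for all $x$, then $\mathbf P=\mathbf K^*\mathbf K$ for some $\mathbf K(x)=\sum_{a=0}^d\mathbf K_ae^{iax}$ of the same size.

**Fact 2** (M. Riesz). Let $f$ be a real trigonometric polynomial of degree at most $D\ge1$, with $|f|\le1=f(0)$. Then $f(u)\ge\cos Du$ for $|u|\le\pi/D$.

This follows from the Bernstein–Szegő inequality $f'^2+D^2f^2\le D^2$ (Borwein and Erdélyi, 1995, Section 5.1), which makes $\arccos f$ Lipschitz with constant $D$. Applying it to $2f/f(0)-1$ shows that
$$0\le f\le f(0)\quad\Longrightarrow\quad f(u)\ge f(0)\cos^2(Du/2)\quad\text{for }|u|\le\pi/D.\tag{3}$$

**Fact 3** (de Carli Silva et al., 2016, Theorem 3). There is an absolute constant $C_0$ such that the following holds. For positive semidefinite $s\times s$ matrices $\mathbf P_j$ and $0<\delta<1$, there are weights $\omega_j\ge0$, at most $C_0s/\delta^2$ of them nonzero, with
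$$\sum_j\mathbf P_j\preceq\sum_j\omega_j\mathbf P_j\preceq(1+\delta)\sum_j\mathbf P_j .$$

**Fact 4** (extension and factorization of completely bounded maps; Paulsen, 2002, Theorems 8.2 and 8.4). Let $\Phi$ be a linear map from a space of continuous functions on the torus to complex matrices of a fixed size. Suppose that $\|[\Phi(f_{jk})]\|_2\le C\max_{x,y}\|[f_{jk}(x,y)]\|_2$ for all square matrices of such functions. Then there are a projection-valued measure $E$ on the torus and contractions $W_1,W_2$ such that $\Phi(f)=C\,W_1^*\big(\int f\,dE\big)W_2$.

We write $\Delta_p(x)=\frac1p\sum_{a=0}^{p-1}e^{iax}$. This function equals 1 at 0 and vanishes at $2\pi a/p$ for $0<a<p$. By the discrete Parseval identity,
$$\sum_{a=0}^{p-1}|\Delta_p(x-2\pi a/p)|^2=1 .\tag{4}$$

For a complex filter $\mathbf F$, let $\mathbf F^{\mathbb R}$ be the real filter with twice as many channels and taps
$$\begin{bmatrix}\operatorname{Re}\mathbf F_{a,b}&-\operatorname{Im}\mathbf F_{a,b}\\ \operatorname{Im}\mathbf F_{a,b}&\operatorname{Re}\mathbf F_{a,b}\end{bmatrix}.$$
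A fixed unitary change of basis turns every such tap into $\mathbf F_{a,b}\oplus\overline{\mathbf F_{a,b}}$. If $\mathbf G_{\mathbf F}$ is the symbol of $\mathbf F$, then $\overline{\mathbf F}$ has symbol $\overline{\mathbf G_{\mathbf F}(-x,-y)}$. Hence $\Lambda(\mathbf F^{\mathbb R})=\Lambda(\mathbf F)$.

## B Proof of Theorem 1

Let $\mathbf V(x,y)$ be the block column with blocks $e^{i(ax+by)}\mathbf I_{c_{in}}$ for $(a,b)\in\mathcal I_m$. Then $\mathbf G=\mathbf T_m\mathbf V$ and $\mathbf V^*\mathbf V=hm\,\mathbf I$. The Fourier coefficient of $\mathbf V^*\mathbf Q\mathbf V$ at $\delta$ is $\sum_{\alpha'-\alpha=\delta}\mathbf Q_{\alpha,\alpha'}$. So a real symmetric $\mathbf Z$ is a slack exactly when $\mathbf V^*\mathbf Z\mathbf V\equiv0$.

Define the convex cone
$$\mathcal C_m=\{\mathbf V^*\mathbf Q\mathbf V:\ \mathbf Q\text{ Hermitian},\ \mathbf Q\succeq0\}.$$
Its elements are the finite sums of terms $\mathbf A^*\mathbf A$, where $\mathbf A$ is a matrix polynomial with $c_{in}$ columns and exponents in $\mathcal I_m$.

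**Lemma 1.** $B_m(\mathbf L)^2=\min\{t:\ t\mathbf I-\mathbf H\in\mathcal C_m\}$.

*Proof.* Let $\mathbf Z$ be a slack and $t=B_m(\mathbf L,\mathbf Z)^2$. Then $\mathbf Q=\frac t{hm}\mathbf I-\mathbf T_m^T\mathbf T_m-\mathbf Z$ is positive semidefinite, and $\mathbf V^*\mathbf Q\mathbf V=t\mathbf I-\mathbf H$.

Conversely, let $t\mathbf I-\mathbf H=\mathbf V^*\mathbf Q\mathbf V$ with $\mathbf Q\succeq0$. The left side has real Fourier coefficients, so we may replace $\mathbf Q$ by $(\mathbf Q+\overline{\mathbf Q})/2$. Then $\mathbf Z=\frac t{hm}\mathbf I-\mathbf T_m^T\mathbf T_m-\mathbf Q$ is a slack with $B_m(\mathbf L,\mathbf Z)^2\le t$. ∎

**Part (a).** Elements of $\mathcal C_m$ are positive semidefinite at every point. Lemma 1 therefore gives $\mathbf H(x,y)\preceq B_m(\mathbf L)^2\mathbf I$ for all $x,y$.

**Part (b).** The first inequality follows from $\mathcal C_w\subseteq\mathcal C_m$. For the second, let $\mathbf M$ be one of $\mathbf R,\mathbf S,\mathbf T,\mathbf U$. It has $p$ block rows and $q$ block columns, with $pq=hw$.

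Attach a monomial $\mu_j$ to each block row and a monomial $\nu_k$ to each block column, so that $\mu_j\nu_k=e^{i(ax+by)}$ whenever block $(j,k)$ is $\mathbf L_{a,b}$. For $\mathbf R$, take $\mu_a=e^{iax}$ and $\nu_b=e^{iby}$. For $\mathbf S$, exchange these roles. For $\mathbf T$, take $\mu=1$, and for $\mathbf U$, take $\nu=1$.

Let $\mathbf W$ be the block column of the matrices $\nu_k\mathbf I$. Let $\mathbf A_j$ be $\mu_j$ times the $j$th block row of $\mathbf M\mathbf W$. Then
$$\mathbf G=\sum_j\mathbf A_j,\qquad\mathbf W^*\mathbf W=q\mathbf I,\qquad\sum_j\mathbf A_j^*\mathbf A_j=\mathbf W^*\mathbf M^T\mathbf M\mathbf W.$$
Consequently,
$$hw\|\mathbf M\|_2^2\,\mathbf I-\mathbf H=p\,\mathbf W^*\big(\|\mathbf M\|_2^2\mathbf I-\mathbf M^T\mathbf M\big)\mathbf W+\sum_{j<j'}(\mathbf A_j-\mathbf A_{j'})^*(\mathbf A_j-\mathbf A_{j'}).$$
All exponents of $\mathbf W$ and of the $\mathbf A_j$ lie in $\mathcal I_w$, so the right side is in $\mathcal C_w$. Lemma 1 gives $B_w(\mathbf L)^2\le hw\|\mathbf M\|_2^2$.

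**Part (c).** Write $\Lambda=\Lambda(\mathbf L)$ and $D=w-1$. A *window* is a polynomial $g(u)=\sum_{b=0}^{m-1}g_be^{ibu}$ with real coefficients and $\sum_b g_b^2=1$. Define
$$\mathbf H^g(x,y)=\frac1{2\pi}\int_{-\pi}^{\pi}|g(u)|^2\,\mathbf H(x,y+u)\,du .$$

**Lemma 2.** *For every window $g$, we have $\Lambda^2\mathbf I-\mathbf H^g\in\mathcal C_m$.*

*Proof.* The function $|g|^2$ is even and has mean 1. So $\Lambda^2\mathbf I-\mathbf H^g(x,y)$ is the mean over $y'$ of $|g(y-y')|^2\big(\Lambda^2\mathbf I-\mathbf H(x,y')\big)$. This expression has degree at most $m+w-2<2m$ in $y'$. Its mean therefore equals its average over the $2m$ points $u_j=\pi j/m$.

By Fact 1, $\Lambda^2\mathbf I-\mathbf H(x,u_j)=\mathbf K_j(x)^*\mathbf K_j(x)$, where $\mathbf K_j$ has degree at most $h-1$. Hence
$$\Lambda^2\mathbf I-\mathbf H^g=\frac1{2m}\sum_{j=0}^{2m-1}\big(g(y-u_j)\mathbf K_j(x)\big)^*\big(g(y-u_j)\mathbf K_j(x)\big)\in\mathcal C_m .\qquad∎$$

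Each term in $\gamma_m$ comes from one choice of window.

**The flat window.** Take $g_b=m^{-1/2}$. Let $\mathbf G_b=\sum_a\mathbf L_{a,b}e^{i(ax+by)}$, so that $\mathbf G=\sum_b\mathbf G_b$. Then
$$\mathbf H^g=\sum_{b,b'=0}^{D}\Big(1-\frac{|b-b'|}m\Big)\mathbf G_b^*\mathbf G_{b'} .$$
For $1\le r\le D$, let $s_r(b)=1$ if $b\ge r$, and $s_r(b)=-1$ otherwise. Exactly $|b-b'|$ values of $r$ separate $b$ from $b'$, so $\sum_rs_r(b)s_r(b')=D-2|b-b'|$. With $\mathbf F_r=\sum_bs_r(b)\mathbf G_b$, this gives
$$\mathbf H^g=\Big(1-\frac D{2m}\Big)\mathbf H+\frac1{2m}\sum_{r=1}^D\mathbf F_r^*\mathbf F_r .$$
By Lemma 2, it follows that $\Lambda^2\mathbf I-(1-\frac D{2m})\mathbf H\in\mathcal C_m$. Lemma 1 yields
$$\Big(1-\frac D{2m}\Big)B_m(\mathbf L)^2\le\Lambda^2.\tag{5}$$
This settles the case $D=0$, so assume $D\ge1$ from now on.

**The sine window.** Consider the real vector space of all $\mathbf V^*\mathbf Q\mathbf V$ with $\mathbf Q$ Hermitian. On it define
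$$\beta(\mathbf P)=\inf\{t:\ t\mathbf I-\mathbf P\in\mathcal C_m\}.$$
This function is finite and sublinear, and $\beta(\mathbf H)=B_m(\mathbf L)^2$. By the Hahn–Banach theorem, there is a linear functional $\phi\le\beta$ with $\phi(\mathbf H)=\beta(\mathbf H)$. It is nonnegative on $\mathcal C_m$, because $\beta(-\mathbf P)\le0$ for $\mathbf P\in\mathcal C_m$.

Let $\mathbf H_u(x,y)=\mathbf H(x,y+u)$ and $f(u)=\phi(\mathbf H_u)$. Then $f$ is a real trigonometric polynomial of degree at most $D$. Translation in $y$ preserves $\mathcal C_m$, so $\mathbf H_u\in\mathcal C_m$ and $\beta(\mathbf H_u)=\beta(\mathbf H)$. Hence $0\le f\le f(0)=B_m(\mathbf L)^2$. We claim that
$$f(u)\ge f(0)\big(1-D^2\sin^2(u/2)\big)\qquad\text{for }|u|\le\pi.\tag{6}$$
For $|u|\le\pi/D$, this follows from (3) and $|\sin(Du/2)|\le D|\sin(u/2)|$. For $\pi/D\le|u|\le\pi$, the right side is nonpositive, since $|\sin(u/2)|\ge|u|/\pi$.

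Now take $g_b$ proportional to $\sin\frac{\pi(b+1)}{m+1}$. With $g_{-1}=g_m=0$, these coefficients satisfy $g_{b-1}+g_{b+1}=2\cos\frac\pi{m+1}\,g_b$. Therefore
$$\frac1{2\pi}\int_{-\pi}^\pi|g(u)|^2\cos u\,du=\sum_bg_bg_{b+1}=\cos\frac\pi{m+1}.$$
Using Lemma 2, then (6) and $\sin^2(u/2)=(1-\cos u)/2$, we get
$$\Lambda^2\ge\beta(\mathbf H^g)\ge\phi(\mathbf H^g)=\frac1{2\pi}\int_{-\pi}^\pi|g|^2f\,du\ge B_m(\mathbf L)^2\Big(1-D^2\sin^2\frac\pi{2m+2}\Big).$$
Together with (5), this proves part (c). ∎

## C Proof of Theorem 2

We first show that a set with a small semidefinite description cannot vary many nonnegative affine functions independently. We then construct filters that force it to do so.

**Lemma 3.** *Let $\mathcal K$ have a semidefinite description of size $s$. Let $\lambda_1,\dots,\lambda_k$ be affine functions that are nonnegative on $\mathcal K$, and let $\sigma>0$ and $0<\rho\le1$. Suppose that for every $\Omega\subseteq\{1,\dots,k\}$, some point of $\mathcal K$ satisfies $\lambda_j=\sigma(1+\rho\mathbf 1_{j\in\Omega})$ for all $j$. Then $s+1\ge\rho^2k/(8C_0)$.*

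*Proof.* We begin with the usual factorization through the lift (Gouveia et al., 2013). Let $\mathcal F$ be the set of pairs $(\mathbf L,\mathbf u)$ with $\mathbf X(\mathbf L,\mathbf u)\succeq0$. Let $\mathcal R$ be the range of $\mathbf X$ at a point of $\mathcal F$ where its rank is largest. Taking midpoints shows that $\mathcal R$ contains the range of $\mathbf X$ at every point of $\mathcal F$.

On the affine hull of $\mathcal F$, the constraint is therefore equivalent to $\mathbf X'\succeq0$, where $\mathbf X'$ is the compression of $\mathbf X$ to $\mathcal R$. This constraint is strictly feasible. Apply strong duality to the problem of minimizing $\lambda_j$, whose value is nonnegative. It gives matrices $\mathbf P_j\succeq0$, of size at most $s+1$, such that
$$\lambda_j=\operatorname{tr}\big(\mathbf P_j(\mathbf X'\oplus1)\big)\quad\text{on }\mathcal F .$$

Apply Fact 3 to these matrices with $\delta=\rho/2$. Taking traces against $\mathbf X'\oplus1$ gives
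$$\sum_j\lambda_j\le\sum_j\omega_j\lambda_j\le(1+\rho/2)\sum_j\lambda_j\quad\text{on }\mathcal K.$$
At the point for $\Omega=\emptyset$, the second inequality gives $\sum_j\omega_j\le(1+\rho/2)k$. At the point for $\Omega=\{j:\omega_j=0\}$, the first gives $k+\rho|\Omega|\le\sum_j\omega_j$. So $|\Omega|\le k/2$, and at least $k/2$ weights are nonzero. Thus $k/2\le4C_0(s+1)/\rho^2$. ∎

**The filters.** Fix an integer $\ell\ge1$, and set
$$\tau=\frac1{2\ell^2},\qquad p=\lceil h/2\rceil,\qquad q=\lceil w/2\rceil .$$
Since $h\ge2$, both $p$ and $2p-2$ are at most $h-1$. The same holds for $q$ and $w$. For $0\le t,t'<\ell$, $0\le a<p$ and $0\le b<q$, put
$$x_{t,a}=\frac{2\pi}p\Big(a+\frac t\ell\Big),\qquad y_{t',b}=\frac{2\pi}q\Big(b+\frac{t'}\ell\Big).$$
Given a set $\Omega$ of quadruples $(t,t',a,b)$, define $\ell\times\ell$ matrices by
$$\mathbf D(x)=\operatorname{diag}_t\Big(\tfrac{1-\tau}2\big(1+e^{i(px-2\pi t/\ell)}\big)\Big),\qquad \mathbf D'(y)=\operatorname{diag}_{t'}\Big(\tfrac{1-\tau}2\big(1+e^{i(qy-2\pi t'/\ell)}\big)\Big),$$
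$$\mathbf C_{t,t'}(x,y)=\sum_{(a,b):\,(t,t',a,b)\in\Omega}\Delta_p(x-x_{t,a})^2\,\Delta_q(y-y_{t',b})^2 .$$
Then
$$\mathbf G_\Omega(x,y)=\begin{bmatrix}\mathbf D(x)&-\frac\tau4\mathbf C(x,y)\\0&\mathbf D'(y)\end{bmatrix}$$
is the symbol of a complex $h\times w$ filter with $2\ell$ channels. Each of the first $\ell$ channels peaks on a family of vertical lines, and each of the last $\ell$ peaks on a family of horizontal lines. The block $\mathbf C$ stores one bit at every crossing.

By (4), every entry of $\mathbf C$ has modulus at most 1. Moreover, $\mathbf C_{t,t'}(x_{t,a},y_{t',b})=\mathbf 1_{(t,t',a,b)\in\Omega}$. So the unit vector $\mathbf e=(\mathbf e_t,\mathbf e_{t'})/\sqrt2$ satisfies
$$\mathbf e^*\mathbf G_\Omega(x_{t,a},y_{t',b})\,\mathbf e=1-\tau-\frac\tau8\,\mathbf 1_{(t,t',a,b)\in\Omega}.\tag{7}$$

**Lemma 4.** *For every $\Omega$ and all $x,y$, we have $\|\mathbf G_\Omega(x,y)\|_2\le1$.*

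*Proof.* Let $\delta_t=1-|\mathbf D_{t,t}(x)|$ and $\varphi_t=px/2-\pi t/\ell$. Since $\tau\le1/2$,
$$\delta_t=\tau+(1-\tau)(1-|\cos\varphi_t|)\ge\tau+\tfrac14\sin^2\varphi_t .$$
Modulo $\pi$, the numbers $\varphi_t$ are equally spaced with step $\pi/\ell$. For each integer $j\ge0$, at most two of them have distance to $\pi\mathbb Z$ in $[j\pi/\ell,(j+1)\pi/\ell)$. These satisfy $|\sin\varphi_t|\ge2j/\ell$, and hence $\delta_t\ge\tau(1+2j^2)$. It follows that
$$\sum_t\frac1{\delta_t}\le\frac2\tau\Big(1+\frac{\pi^2}{12}\Big)<\frac4\tau .$$
The same estimate holds for $\delta'_t=1-|\mathbf D'_{t,t}(y)|$.

Take unit vectors $(\xi,\xi')$ and $(\eta,\eta')$ in $\mathbb C^\ell\oplus\mathbb C^\ell$. By the Cauchy–Schwarz inequality,
$$\frac\tau4|\xi^*\mathbf C\eta'|\le\frac\tau4\|\xi\|_1\|\eta'\|_1\le\Big(\sum_t\delta_t|\xi_t|^2\Big)^{1/2}\Big(\sum_t\delta'_t|\eta'_t|^2\Big)^{1/2}\le\frac12\sum_t\delta_t|\xi_t|^2+\frac12\sum_t\delta'_t|\eta'_t|^2 .$$
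The diagonal blocks satisfy
$$|\xi^*\mathbf D\eta|+|\xi'^*\mathbf D'\eta'|\le\frac12\sum_t(1-\delta_t)\big(|\xi_t|^2+|\eta_t|^2\big)+\frac12\sum_t(1-\delta'_t)\big(|\xi'_t|^2+|\eta'_t|^2\big).$$
The two right sides add up to at most 1. ∎

**Completing the proof.** Choose
$$\ell=\big\lfloor\min(c/4,\epsilon^{-1/2})\big\rfloor\ge1,\qquad r=\lfloor c/(4\ell)\rfloor\ge c/(8\ell).$$
Let $\mathcal K$ be the set of complex filters $\mathbf F$ with $2\ell r$ channels such that $B(\mathbf F^{\mathbb R})\le1$, where $\mathbf F^{\mathbb R}$ is extended by zeros to $c$ channels. The map $\mathbf F\mapsto\mathbf F^{\mathbb R}$ is real-linear, so $\mathcal K$ has a semidefinite description of size $s$. Also,
$$\{\Lambda\le1/(1+\epsilon)\}\subseteq\mathcal K\subseteq\{\Lambda\le1\}.$$

Split the channels into $r$ groups of $2\ell$. For each group and each quadruple, define
$$\lambda_j(\mathbf F)=1-\operatorname{Re}\,\mathbf e^*\mathbf G_{\mathbf F}(x_{t,a},y_{t',b})\,\mathbf e,$$
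where $\mathbf e$ is the vector from (7), placed in that group. This gives $k=r\ell^2pq\ge c\ell hw/32$ affine functions, all nonnegative on $\mathcal K$.

A subset $\Omega$ of the indices specifies a set of quadruples in each group. Form the direct sum of the corresponding $r$ filters and divide it by $1+\epsilon$. By Lemma 4, the result lies in $\mathcal K$. By (7), it satisfies
$$\lambda_j=\frac{\epsilon+\tau}{1+\epsilon}\big(1+\rho\mathbf 1_{j\in\Omega}\big),\qquad\rho=\frac{\tau}{8(\epsilon+\tau)} .$$
Since $\epsilon\le\ell^{-2}=2\tau$, we have $\rho\ge1/24$. Lemma 3 now gives
$$2s\ge s+1\ge\frac{c\,\ell\,hw}{32\cdot24^2\cdot8C_0}.$$
Finally, $\ell\ge\frac18\min(c,\epsilon^{-1/2})$, which proves the theorem. ∎

## D Proof of Theorem 3

Transposing all the $\mathbf M_{a,b}$ and all taps exchanges $N_1$ and $N_2$. It therefore suffices to bound $N_2$.

Define $\Phi(e^{i(ax+by)})=\mathbf M_{a,b}\oplus\overline{\mathbf M_{a,b}}$ and extend complex-linearly. For a complex filter $\mathbf F$, the change of basis from Appendix A gives
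$$\Big\|\sum_{a,b}\big(\mathbf M_{a,b}\oplus\overline{\mathbf M_{a,b}}\big)\otimes\mathbf F_{a,b}\Big\|_2=B(\mathbf F^{\mathbb R})\in\big[\Lambda(\mathbf F),(1+\epsilon)\Lambda(\mathbf F)\big].$$
So Fact 4 applies with $C=1+\epsilon$, and $\|\Phi(f)\|_2\ge\max|f|$ for scalar $f$. The positive measure $\nu(A)=\operatorname{tr}(W_2^*E(A)W_2)$ has total mass at most $2N_2$.

For $\theta=(x_0,y_0)$, let
$$f_\theta(x,y)=\Delta_h(x-x_0)\Delta_w(y-y_0),\qquad A_\theta=\{|f_\theta|^2>1-4\epsilon\}.$$
We have $\max|f_\theta|=1$, so some unit vector $\mathbf v$ satisfies $\|\Phi(f_\theta)\mathbf v\|_2\ge1$. The measure $\mu(A)=\|E(A)W_2\mathbf v\|^2$ has mass at most 1 and satisfies $\mu\le\nu$. Thus
$$1-2\epsilon\le(1+\epsilon)^{-2}\le\int|f_\theta|^2d\mu\le1-4\epsilon+4\epsilon\,\mu(A_\theta).$$
Hence $\nu(A_\theta)\ge1/2$ for every $\theta$. The sets $A_\theta$ are translates of $A_0$. Averaging over $\theta$ gives
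$$\tfrac12\le2N_2\,|A_0|,\tag{8}$$
where $|A_0|$ is the fraction of the torus that $A_0$ occupies.

It remains to estimate $|A_0|$. For $\pi/h\le|x|\le\pi$,
$$|\Delta_h(x)|^2\le\Big(h\sin\frac\pi{2h}\Big)^{-2}\le\frac12\le1-4\epsilon .$$
For $|x|<\pi/h$,
$$1-|\Delta_h(x)|^2=\frac2{h^2}\sum_{a,a'=0}^{h-1}\sin^2\frac{(a-a')x}2\ge\frac{(h^2-1)x^2}{3\pi^2}\ge\frac{h^2x^2}{4\pi^2}.$$
So every point of $A_0$ has $|x|<4\pi\sqrt\epsilon/h$, and likewise $|y|<4\pi\sqrt\epsilon/w$. This gives $|A_0|\le16\epsilon/(hw)$, and (8) yields $N_2\ge hw/(64\epsilon)$. ∎

## E Proof of Proposition 1

Fix $j$ and let $M_j=\max_x\|\mathbf E_j(x)\|_2$. Choose a point $x_0$, a unit vector $\mathbf v$ and a sign such that $\pm\mathbf v^*\mathbf E_j(x_0)\mathbf v=M_j$. The function $\pm\mathbf v^*\mathbf E_j(x)\mathbf v$ is a real trigonometric polynomial of degree less than $h$, bounded in modulus by $M_j$. Some $x_k$ lies within $\pi/(3h)$ of $x_0$. Fact 2 with $D=h$ gives $M_j\le2\max_k\|\mathbf E_j(x_k)\|_2$. Since $\mathbf H(x,y_j)\preceq t\mathbf I+\mathbf E_j(x)$, we obtain
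$$\max_{x,j}\|\mathbf G(x,y_j)\|_2^2\le t+2\max_{j,k}\|\mathbf E_j(x_k)\|_2 .$$

Next, choose $(x_1,y_*)$ and a unit vector $\mathbf v$ with $\|\mathbf G(x_1,y_*)\mathbf v\|_2=\Lambda(\mathbf L)$, where $x_1$ now denotes an arbitrary real number. The polynomial $f(u)=\|\mathbf G(x_1,y_*+u)\mathbf v\|_2^2$ has degree at most $w-1$ and satisfies $0\le f\le f(0)$. Some $y_j$ lies within $\pi/m$ of $y_*$. By (3), or trivially if $w=1$,
$$\|\mathbf G(x_1,y_j)\|_2\ge\Lambda(\mathbf L)\cos\frac{\pi(w-1)}{2m}.$$
Combining the two estimates proves the inequality.

For the last claim, take $t=\Lambda(\mathbf L)^2$ and let $\mathbf K_j$ be the factor of $t\mathbf I-\mathbf H(x,y_j)$ given by Fact 1. Then every $\mathbf E_j$ vanishes. ∎
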